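# A Short Proof of the Equivalence Between Mismatched Backprojection and a Modified Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iterative super-resolution methods sometimes replace the adjoint of the sensor model by a smoother interpolator. Reid, Drummy, Bouman, and Buzzard showed that, in Multi-Agent Consensus Equilibrium (MACE), a small mismatch of this kind has the same effect as transforming the input of the denoiser. Their proof uses a theorem on matrix-weighted averaging and four lemmas to write every agent as the resolvent of a monotone operator.

In this paper, we derive their equivalence from one algebraic identity and the contraction principle. The proof gives explicit constants and holds for every Lipschitz denoiser and every step size. A variant handles nonnegativity clipping, which the original proof leaves out.

**Index Terms**—Adjoint Mismatch, Consensus Equilibrium, MACE, Plug-and-Play, Relaxed Adjoint Projection, Super Resolution

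## I. Introduction

A microscope can cover a large specimen quickly if it records coarse pixels and leaves the fine detail to a reconstruction algorithm. Such an algorithm typically alternates between denoising the current image and backprojecting its disagreement with the data. When the sensor averages over blocks of pixels, the exact backprojector copies each residual across a block, and the blocks can show in the result.

Reid et al. [1] substitute a smoother matrix for the exact backprojector and call this Relaxed Adjoint Projection (RAP). Their main theoretical result [1, Theorem 2], which we call the *RAP equivalence theorem*, explains what the substitution does. For a small mismatch, RAP with a denoiser $H$ has the same reconstructions as exact backprojection with a denoiser $H\circ\Phi$, where $\Phi-I$ has a small Lipschitz constant.

We prove this theorem by shifting the inputs of the two agents by equal and opposite amounts. The contributions are:

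- A short, self-contained proof of the RAP equivalence theorem. It removes the monotonicity and step-size hypotheses. Under the original hypotheses, it gives absolute constants.
- A version for updates that clip negative values. Here $\Phi$ depends on the measurements, and an example shows that this cannot be avoided.

## II. Related Work & Problem Formulation

Plug-and-Play reconstruction [2] uses a denoiser in the role of a prior, and [3] applies it to multi-resolution electron microscopy. Buzzard et al. [4] introduced the equilibrium equations that describe its fixed points.

Adjoint mismatch has been studied for the proximal gradient [5], Chambolle–Pock [6], primal-dual Douglas–Rachford [7], and nonlinear forward-backward [8] methods. Those papers concern convergence and the resulting fixed points. In a related direction, Xu et al. [9] use the equilibrium equations to trade a scalar rescaling of a continuous denoiser for a rescaling of the data term.

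The closest work is [1], which contains the only earlier proof of the equivalence that we know. The factorization $B=RA^T$ below comes from that paper. So does the form $\Phi=(I+K(I-H))^{-1}$ with $K$ a small matrix, together with the use of a Lipschitz perturbation estimate for this inverse [1, Lemmas 2 and 4]. There, $K$ is obtained from an auxiliary matrix that is defined on two complementary subspaces and estimated by power series. What is new here is a closed-form choice of $K$ and an identity that verifies it directly.

### A. Forward Model

Let $y\in\mathbb R^M$ be the low-resolution data, and let $N=L^2M$. The matrix $A\in\mathbb R^{M\times N}$ sums over disjoint $L\times L$ blocks. Hence $AA^T=L^2I$, and $P=A^TA/L^2$ is an orthogonal projection. Vector norms are Euclidean, matrix norms are the induced ones, and $\operatorname{Lip}$ denotes the Lipschitz constant.

Fix a step size $c\in(0,1)$ and a backprojector $B=RA^T$, where $R$ is an $N\times N$ matrix. The standard and RAP updates are

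$$
F(v)=v+cA^T\Big(y-\frac{Av}{L^2}\Big),\qquad
\tilde F(v)=v+cB\Big(y-\frac{Av}{L^2}\Big). \tag{1}
$$

In [1], $c=\sigma^2/(\sigma^2+L^2)$ for a parameter $\sigma^2>0$. The appendix of [1] uses a different normalization, which is (1) with $c=\sigma^2L^2/(1+\sigma^2L^2)$ and with $y/L^2$ in place of $y$. Our results cover both.

The matrix $W=I-cP$ has eigenvalues in $\{1,1-c\}$, so $\|W^{-1}\|\le 1/(1-c)$. Directly from (1),

$$
F(v-d)=F(v)-Wd,\qquad \tilde F(v)-v=R\,\big(F(v)-v\big). \tag{2}
$$

We write $F_+$ and $\tilde F_+$ for these updates followed by the clipping $[\,\cdot\,]_+$, which sets negative entries to zero. The algorithm in [1] uses clipping, but the proof of the equivalence works with (1); see [1, Lemmas 1 and 3]. We treat both cases.

### B. MACE Formulation

An image $x$ is a MACE solution for two equally weighted agents $F_1,F_2$ if there are inputs $v,z$ with $F_1(v)=F_2(z)=(v+z)/2=x$ [4]. Eliminating $v$, the set of solutions is

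$$
\operatorname{Sol}(F_1,F_2)=\{x:\ F_2(z)=x\text{ and }F_1(2x-z)=x\text{ for some }z\}. \tag{3}
$$

## III. RAP as a Change of Prior

### A. Equivalence by a Shift of Inputs

Adding a vector to the input of the prior agent and subtracting it from the input of the forward agent preserves their average. We choose this vector so that, on the forward side, it reproduces the effect of the mismatch. On the prior side, $\Phi$ removes it again before $H$ is applied. This gives the following result, whose precise statement and proof are in the appendix.

***Theorem 1:*** If $H$ is Lipschitz and $R$ is close to $I$, then the map

$$
\Phi=\big(I+W^{-1}(R^{-1}-I)(I-H)\big)^{-1}
$$

is well defined, satisfies $\operatorname{Lip}(\Phi-I)\le C\|R-I\|$, and gives $\operatorname{Sol}(\tilde F,H)=\operatorname{Sol}(F,H\circ\Phi)$ for every $y$.

The RAP equivalence theorem is the special case recorded as Corollary 1 in the appendix.

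The proof never writes $\tilde F$ as the resolvent of a monotone operator, and in general this cannot be done. Such a representation would make $I-\tilde F$ monotone, so that $u^TRPu\ge0$ for all $u$. Taking $u=p+tn$ with $p\in\operatorname{range}(A^T)$, $n\in\operatorname{null}(A)$, and $t\to\pm\infty$ gives $n^TRp=0$. Thus the monotonicity assertion in [1, Lemma 3] requires the columns of $B$ to be constant on blocks. Theorem 1 shows that the equivalence itself needs no such restriction.

### B. Nonnegativity Clipping

A second choice of shift makes the outputs of $F$ and $\tilde F$ agree exactly, even away from equilibrium. The agreement then survives clipping.

***Theorem 2:*** Under the hypotheses of Theorem 1, for each $y$ there is a map $\Phi$, obeying the same Lipschitz bound, with $\operatorname{Sol}(\tilde F_+,H)=\operatorname{Sol}(F_+,H\circ\Phi)$.

Proposition 1 in the appendix shows that, with clipping, there need not be a single modified prior that works for all $y$.

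## IV. Conclusion

The equivalence between a mismatched backprojector and a modified prior follows from the two relations in (2) and the invertibility of a small Lipschitz perturbation of the identity. It therefore applies to Lipschitz neural network denoisers without any monotonicity assumption. As in [1], the equivalence concerns solution sets for sufficiently small mismatch. Whether a given interpolator meets the bound, and whether a given solver converges, are separate questions.

## Appendix

We first prove Theorem 1 and read off the RAP equivalence theorem. The two results that follow concern clipping only.

**Theorem 1.** *Let $H:\mathbb R^N\to\mathbb R^N$ be Lipschitz, and let $\ell\ge1$ be a Lipschitz bound for both $I-H$ and $2H-I$. Put $C=4\ell/(1-c)$, and suppose that $\varepsilon=\|R-I\|\le 1/C$. Then there is a bijection $\Phi$ of $\mathbb R^N$, independent of $y$, such that $\operatorname{Lip}(\Phi-I)\le C\varepsilon$ and*

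$$
\operatorname{Sol}(\tilde F,H)=\operatorname{Sol}(F,H\circ\Phi)\qquad\text{for every }y.
$$

*Proof.* Since $\varepsilon\le1/2$, the matrix $R$ is invertible and $\|R^{-1}-I\|\le\varepsilon/(1-\varepsilon)\le2\varepsilon$. Define

$$
E(z)=W^{-1}(R^{-1}-I)\big(z-H(z)\big),
\qquad\text{so that}\qquad
\operatorname{Lip}(E)\le\frac{2\ell\varepsilon}{1-c}=\frac{C\varepsilon}{2}\le\frac12 .
$$

For each $z'$, the contraction $z\mapsto z'-E(z)$ has exactly one fixed point. Hence $I+E$ is a bijection, and we set $\Phi=(I+E)^{-1}$. The relation $\Phi=I-E\circ\Phi$ gives

$$
\|\Phi(a)-\Phi(b)\|\le\|a-b\|+\tfrac12\|\Phi(a)-\Phi(b)\|.
$$

Thus $\operatorname{Lip}(\Phi)\le2$ and $\operatorname{Lip}(\Phi-I)\le2\operatorname{Lip}(E)\le C\varepsilon$.

Every input of $H\circ\Phi$ has the form $z+E(z)$, and its output is then $H(z)$. Writing $x=H(z)$ and $v=2x-z$, and letting $z$ range over $\mathbb R^N$, we obtain from (3)

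$$
\operatorname{Sol}(\tilde F,H)=\{x:\ \tilde F(v)=x\},\qquad
\operatorname{Sol}(F,H\circ\Phi)=\{x:\ F(v-E(z))=x\}. \tag{4}
$$

Since $z-H(z)=x-v$, the two relations in (2) give

$$
\begin{aligned}
F(v-E(z))-x&=F(v)-x-(R^{-1}-I)(x-v)\\
&=\big(F(v)-v\big)-R^{-1}(x-v)\\
&=R^{-1}\big(\tilde F(v)-x\big).
\end{aligned} \tag{5}
$$

So the two conditions in (4) are equivalent. ∎

**Corollary 1** (RAP equivalence theorem, [1, Theorem 2])**.** *Let $H=(I+\phi)^{-1}$, where $\phi$ is Lipschitz, strongly monotone, and maximal monotone, and let $\sigma^2<1/L^2$. There are $\alpha\in(0,1)$ and $C>0$ with the following property. Whenever $B=RA^T$ and $\|R-I\|\le\alpha$, there is a Lipschitz map $\Phi_R$, independent of $y$, with*

$$
\operatorname{Lip}(\Phi_R-I)\le C\|R-I\|\qquad\text{and}\qquad
\operatorname{Sol}(\tilde F,H)=\operatorname{Sol}(F,H\circ\Phi_R).
$$

*One may take $\alpha=1/8$ and $C=8$.*

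The statement presupposes the standard fact that the resolvent of a maximal monotone operator is single-valued and defined everywhere [10, Section 6].

*Proof.* For two inputs, let $a$ be the difference of their images under $H$, and let $b$ be the difference of their images under $I-H=\phi\circ H$. Monotonicity gives $a^Tb\ge0$. Hence $\|b\|$ and $\|a-b\|$ are at most $\|a+b\|$, which is the distance between the inputs. We may therefore take $\ell=1$. In either normalization, $\sigma^2<1/L^2$ gives $c<1/2$, so the constant in Theorem 1 is less than $8$. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1, for each $y$ there is a bijection $\Phi$ of $\mathbb R^N$ such that $\operatorname{Lip}(\Phi-I)\le C\varepsilon$ and*

$$
\operatorname{Sol}(\tilde F_+,H)=\operatorname{Sol}(F_+,H\circ\Phi).
$$

*Proof.* This time define

$$
E(z)=W^{-1}\big(F(v)-\tilde F(v)\big),\qquad v=2H(z)-z .
$$

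The affine map $F-\tilde F$ has linear part $c(R-I)P$, so $\operatorname{Lip}(E)\le c\ell\varepsilon/(1-c)\le C\varepsilon/2$. This bound is the only property of $E$ that was used to construct $\Phi=(I+E)^{-1}$, to estimate it, and to derive (4). Hence (4) holds with this $E$ and with $\tilde F_+,F_+$ in place of $\tilde F,F$. By (2), $F(v-E(z))=\tilde F(v)$. Clipping both sides shows that the two conditions in (4) coincide. ∎

The last result shows that $\Phi$ must be allowed to depend on $y$ in Theorem 2, even under the hypotheses of Corollary 1.

**Proposition 1.** *Let $M\ge2$. There is a denoiser $H$ as in Corollary 1 such that, for every $\varepsilon>0$, some $R$ with $\|R-I\|=\varepsilon$ has the following property. No map $H'$ satisfies $\operatorname{Sol}(\tilde F_+,H)=\operatorname{Sol}(F_+,H')$ for all $y\ge0$.*

*Proof.* Let $a_j=A^Te_j$ be the indicator vector of the $j$th block. Take

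$$
\phi(x)=x+a_1,\qquad H(z)=\frac{z-a_1}{2},\qquad R=I+\frac{\varepsilon}{L^2}\,a_2a_1^T .
$$

Then $\|R-I\|=\varepsilon$. Since $H$ is onto and $2H(z)-z=-a_1$ for all $z$, the only element of $\operatorname{Sol}(\tilde F_+,H)$ is $\tilde F_+(-a_1)$. For $y=te_1$, this is

$$
\big[-a_1+c(1+t)(a_1+\varepsilon a_2)\big]_+ ,
$$

which equals $\varepsilon a_2$ at $t=\tau:=1/c-1>0$ and equals $c\varepsilon a_2$ at $t=0$.

Suppose that $H'$ exists, and put $x=\varepsilon a_2$. At $t=\tau$ there is then a $z$ with $H'(z)=x$ and $[F(2x-z)]_+=x$. In particular, $F(2x-z)\le0$ on the first block. Lowering $t$ to $0$ subtracts $c\tau a_1$ from $F(2x-z)$, which does not change its clipped value. So $\varepsilon a_2\in\operatorname{Sol}(F_+,H')$ at $t=0$ as well. But the only RAP solution at $t=0$ is $c\varepsilon a_2\ne\varepsilon a_2$, a contradiction. ∎

## References

[1] E. J. Reid, L. F. Drummy, C. A. Bouman, and G. T. Buzzard, "Multi-resolution data fusion for super resolution imaging," *IEEE Trans. Comput. Imaging*, vol. 8, 2022. arXiv:2105.06533.

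[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-Play priors for model based reconstruction," in *Proc. IEEE GlobalSIP*, 2013, pp. 945–948.

[3] S. Sreehari, S. V. Venkatakrishnan, K. L. Bouman, J. P. Simmons, L. F. Drummy, and C. A. Bouman, "Multi-resolution data fusion for super-resolution electron microscopy," in *Proc. IEEE CVPR Workshops*, 2017.

[4] G. T. Buzzard, S. H. Chan, S. Sreehari, and C. A. Bouman, "Plug-and-Play unplugged: Optimization-free reconstruction using consensus equilibrium," *SIAM J. Imaging Sci.*, vol. 11, no. 3, 2018.

[5] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, "Convergence of proximal gradient algorithm in the presence of adjoint mismatch," research report hal-02961431, 2020.

[6] D. A. Lorenz and F. Schneppe, "Chambolle-Pock's primal-dual method with mismatched adjoint," arXiv:2201.04928, 2022.

[7] E. Naldi and F. Schneppe, "The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method," arXiv:2503.24141, 2025.

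[8] J.-C. Pesquet and F. Roldán, "Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems," arXiv:2608.22687, 2026.

[9] X. Xu, J. Liu, Y. Sun, B. Wohlberg, and U. S. Kamilov, "Boosting the performance of Plug-and-Play priors via denoiser scaling," arXiv:2002.11546, 2020.

[10] E. K. Ryu and S. Boyd, "A primer on monotone operator methods," *Appl. Comput. Math.*, vol. 15, no. 1, pp. 3–43, 2016.
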